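# Invariance Forces Frank-Wolfe: The Affine-Invariant First-Order Methods and Their Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frank-Wolfe algorithm commutes with every *surjective* affine re-parameterization of its domain, invertible or not. We ask which other first-order methods do so, and classify them. In the absence of ties, a deterministic method is invariant exactly if each step averages old iterates and linear minimizers for directions in the span of the old gradients, with weights determined by the observed linearizations. No restriction on computation or on access to the domain is assumed.

We then determine what this invariance costs. On the simplex, the $\ell_1$-ball and the trace-norm ball, no invariant method beats the rate $C_f/k$ for a number $k$ of gradient evaluations proportional to the dimension. The same lower bound holds on *every* $d$-dimensional polytope with $N$ vertices, as long as $k^9\lesssim d/(\ln^2N\ln\ln N)$. Invariance under invertible maps alone permits the rate $C_f\ln N/k^2$ there.

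## 1. Introduction

We consider the problem

$$\min_{x\in\mathcal D}f(x),\tag{1}$$

where the *domain* $\mathcal D$ is a non-empty compact convex set in a finite-dimensional space, and the *objective* $f$ is convex and continuously differentiable on that space. We write $f^*$ for the optimal value. The method of Frank & Wolfe (1956) iterates

$$x^{(k+1)}=(1-\gamma_k)x^{(k)}+\gamma_k s,\qquad s\in\arg\min_{s'\in\mathcal D}\langle s',\nabla f(x^{(k)})\rangle,\qquad\gamma_k=\tfrac2{k+2}.$$

It satisfies $f(x^{(k)})-f^*\le 2C_f/(k+2)$ for $k\ge1$, with the curvature constant

$$C_f:=\sup_{x,s\in\mathcal D,\ \gamma\in(0,1]}\tfrac2{\gamma^2}\big(f(x+\gamma(s-x))-f(x)-\gamma\langle s-x,\nabla f(x)\rangle\big).$$

Jaggi (2013) observed that neither the iteration nor the bound changes when (1) is replaced by $\min_{\hat{\mathcal D}}f\circ M$, for a surjective affine map $M:\hat{\mathcal D}\to\mathcal D$. We call such a $\hat{\mathcal D}$ a *lift* of $\mathcal D$. This property is much stronger than independence of coordinates, since a lift may duplicate atoms, add irrelevant variables, or replace a polytope by a simplex. Which methods have it, and can they be faster than Frank-Wolfe?

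**Contributions.** Our first contribution is structural. Every invariant method can be carried out with linear subproblems in the span of the observed gradients, if its ties are broken suitably (Theorem 1). For methods that are unambiguous in the absence of ties, we give an exact classification (Theorem 2). Being projection-free is thus a consequence of the symmetry.

Our second contribution concerns complexity. We count only gradient evaluations, and allow any amount of work on the domain between them. Even so, Frank-Wolfe is optimal up to a constant factor among invariant methods on the standard sparse and low-rank domains (Theorem 4), on every high-dimensional polytope with few vertices (Theorem 5), and on a body within a constant factor of the Euclidean ball (Theorem 7). These bounds also apply to randomized algorithms of which only the *guarantee* is required to survive lifting.

**History and Related Work.** The sparsity lower bound of Jaggi (2013) counts atoms, and the bound of Lan (2013) counts linear subproblems. Neither limits the number of gradients: conditional gradient sliding (Lan & Zhou, 2016) needs only $O(1/\sqrt\varepsilon)$ of them, by using a Euclidean norm. Guzmán & Nemirovski (2015) proved that Frank-Wolfe is optimal up to a logarithm among all first-order methods on the cube. Our focus is on domains where it is far from optimal among all methods.

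The closest work in optimization is by d'Aspremont et al. (2018), who make Nesterov's method invariant under *invertible* affine maps. Our results show that its guarantees cannot in general be kept under surjective ones. Lacoste-Julien & Jaggi (2013) and Peña (2023) give invariant analyses of particular algorithms. He et al. (2026) design norm-free algorithms within a template that calls the linear oracle in the span of past gradients and takes convex combinations. We derive this form, with unlimited calls per gradient, from invariance alone.

Our question is modeled on a theorem in numerical integration: McLachlan et al. (2016) showed that the integrators commuting with all affine maps are the B-series methods. Their proof works with Taylor expansions and is unrelated to ours. Our lower bounds use the familiar idea of a function that reveals one coordinate per query, made robust by flat regions (Nemirovski & Yudin, 1983; Woodworth & Srebro, 2016). The passage to general polytopes adapts results of Bourgain (1985) and Schechtman & Tomczak-Jaegermann (2018) on subspaces of $\ell_\infty^N$.

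## 2. States, Shadows and Invariance

An oracle call at $x^{(i)}\in\mathcal D$ returns the linearization

$$\ell_i(x)=f(x^{(i)})+\langle x-x^{(i)},\nabla f(x^{(i)})\rangle,$$

regarded as an affine function on $\mathcal D$. A method therefore knows the *state*

$$\sigma=(\mathcal D;\ x^{(0)},\dots,x^{(k)};\ \ell_0,\dots,\ell_k).$$

Put $P:=(\ell_0,\dots,\ell_k):\mathcal D\to\mathbb R^{k+1}$. The *shadow* of $\sigma$ is the convex set $K:=P(\mathcal D)$, together with the points $p_i:=Px^{(i)}$. Knowing $K$ is the same as knowing the optimal values of all linear subproblems $\min_{\mathcal D}\sum_i\theta_i\ell_i$.

A tuple as above arises from some objective if and only if $\ell_j(x^{(i)})\le\ell_i(x^{(i)})$ for all $i,j$, with equality only when $\ell_i=\ell_j$. Necessity follows from convexity and differentiability. Sufficiency follows from the smooth convex interpolation theorem of Taylor et al. (2017), applied on the affine hull of $\mathcal D$ with a large Lipschitz constant. The condition depends only on the shadow, so all tuples constructed below are again states.

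A *morphism* $T:\sigma'\to\sigma$ is an affine map $T:\mathcal D'\to\mathcal D$ with $Tx'^{(i)}=x^{(i)}$ and $\ell_i\circ T=\ell_i'$ for all $i$. A surjective morphism is a *re-parameterization*. It preserves the shadow.

**Definition.** A *method* assigns to every state $\sigma$ a non-empty closed set $A(\sigma)\subseteq\mathcal D$ of admissible next iterates. It is *invariant* if

$$M\,A(\hat\sigma)\subseteq A(\sigma)\quad\text{for every re-parameterization }M:\hat\sigma\to\sigma.\tag{2}$$

A *run* starts at an arbitrary point and makes admissible steps.

Sets are used to accommodate ties. A method is defined on all histories, as it would be when warm-started, and it has full knowledge of $\mathcal D$. Frank-Wolfe satisfies (2). So does Kelley's cutting-plane method, $A(\sigma)=\arg\min_{\mathcal D}\max_i\ell_i$.

## 3. The Invariant Methods

**Linear Subproblems Suffice.** Definition (2) does not mention linear minimization. Nevertheless, no invariant method can insist on a point that linear minimization does not reach.

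**Theorem 1 (Invariant Methods Are Projection-Free).** *Let $A$ be an invariant method and $\sigma$ a state. Let $S\subseteq\mathcal D$ be a closed convex set that contains $x^{(0)},\dots,x^{(k)}$ and, for every $\theta\in\mathbb R^{k+1}$, at least one minimizer of $\sum_i\theta_i\ell_i$ over $\mathcal D$. Then $A(\sigma)\cap S\neq\emptyset$.*

The proof is in Appendix A. It builds a lift containing many indistinguishable copies of the part of $\mathcal D$ outside $S$. The method must nearly ignore one of them, and that copy can be declared the true one.

**Ties.** Some ambiguity is unavoidable. Lift $\mathcal D$ to the convex hull of $\mathcal D\times\{e_1\}$, $\mathcal D\times\{e_2\}$ and the iterates $(x^{(i)},0)$. Theorem 1 applies to the hull of the iterates with either copy, and these two hulls meet only in the hull of the iterates. So an invariant method that is always single-valued never leaves $\operatorname{conv}\{x^{(0)},\dots,x^{(k)}\}$.

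We call a state *tie-free* if every extreme point $e$ of $K$ has exactly one preimage $s(e)\in\mathcal D$. On a strictly convex domain, this holds as soon as some $\ell_i$ is non-constant. On a polytope, it holds as soon as some $\ell_i$ takes distinct values on the vertices. For an exposed point $e$, the atom $s(e)$ is the unique solution of a linear subproblem. The remaining atoms $s(e)$ are limits of these, by Straszewicz's theorem.

**The Classification.** A *rule* assigns a single point $A(\sigma)\in\mathcal D$ to each tie-free state. It is invariant if $MA(\hat\sigma)=A(\sigma)$ for all re-parameterizations between tie-free states.

For a given shadow, let $Z$ be the disjoint union of $\operatorname{ext}K$ and the discrete set $\{i:p_i\notin\operatorname{ext}K\}$. Each tie-free state with this shadow defines a map

$$s_\sigma:Z\to\mathcal D,\qquad s_\sigma(e):=s(e),\quad s_\sigma(i):=x^{(i)}.$$

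This map is continuous, because $\mathcal D$ is compact and the preimages are unique. Its range includes all the iterates.

A *mean* on $Z$ is a positive linear functional $\mu$ on the bounded continuous functions on $Z$, with $\mu(1)=1$. It acts on vector-valued functions coordinate-wise. If $Z$ is compact, a mean is a probability measure. If $K$ is a polytope, it is a finite list of convex weights.

**Theorem 2 (Classification).** *A rule $A$ is invariant if and only if for each shadow there is a mean $\mu$ on $Z$ such that*

$$A(\sigma)=\mu(s_\sigma)$$

*for all tie-free states $\sigma$ with that shadow. The mean is unique. Every invariant rule extends to an invariant method.*

The proof is given in Appendix B. On polytopes, the theorem says that the invariant rules are precisely

$$x^{(k+1)}=\sum_i\mu_i\,x^{(i)}+\sum_{e\in\operatorname{ext}K}\mu_e\,s(e),$$

with convex weights that depend on the shadow in an arbitrary way.

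**Methods without Memory.** If a rule uses only the current point $x$ and its linearization, then $K$ is an interval. Theorem 2 gives

$$x^+=(1-\gamma-\bar\gamma)\,x+\gamma\,s+\bar\gamma\,\bar s,\qquad\gamma,\bar\gamma\ge0,\quad\gamma+\bar\gamma\le1,$$

where $s$ minimizes and $\bar s$ maximizes the linearization. The weights may depend on $f(x)$, on the duality gap $\langle x-s,\nabla f(x)\rangle$, and on $\langle\bar s-x,\nabla f(x)\rangle$. Apart from the option of moving towards the worst atom, Frank-Wolfe with some step-size rule is therefore the only memoryless invariant rule.

**Invariant Guarantees.** One might give up invariant iterates and ask only for a convergence bound that remains valid on all lifts. Our lower bounds cover this weaker requirement.

We call $\mathcal D$ *$(k,c)$-hard* if there are an objective $f$ with $0<C_f<\infty$, a domain $\hat{\mathcal D}$, and finitely many affine surjections $M:\hat{\mathcal D}\to\mathcal D$ with the following property. For every algorithm making $k$ oracle calls on $\hat{\mathcal D}$, possibly randomized and not necessarily invariant, there is one of these maps $M$ such that its output $\hat x^{(k)}\in\hat{\mathcal D}$ on $f\circ M$ satisfies

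$$f(M\hat x^{(k)})-f^*\ge\frac{c\,C_f}{k+1}\quad\text{with probability at least }\tfrac9{10}.\tag{3}$$

On such a domain, *every invariant method has a run on $(\mathcal D,f)$ itself with error at least $cC_f/(k+1)$ at step $k$.* Indeed, fix a starting point and a tie-breaking on $\hat{\mathcal D}$, and apply (3) to the resulting deterministic algorithm. By (2), the image of its run under $M$ is a run on $\mathcal D$.

Hardness will come from the next lemma, proved in Appendix C.

**Lemma 3 (Hiding a Chain).** *Let $\emptyset\ne S_0\subseteq\dots\subseteq S_k\subseteq\mathcal D$ be closed convex sets, let $0<\delta<1$, and put $S_t^\delta:=(1-\delta)S_t+\delta\mathcal D$. Let $P_0,\dots,P_{k-1}$ be affine maps, each a function of the next. Suppose that for every $t<k$:*

1. *$P_t(S_{t+1})=P_t(\mathcal D)$;*
2. *there is a differentiable $F_t$ such that $f$ and $F_t\circ P_t$ have the same linearization at each point of $S_t^\delta$.*

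*Then there are a domain $\hat{\mathcal D}$ and finitely many affine surjections $M:\hat{\mathcal D}\to\mathcal D$ such that, for every randomized algorithm making $k$ calls, one of these maps gives $M\hat x^{(k)}\in S_k^\delta$ on $f\circ M$ with probability at least $9/10$.*

## 4. The Price of Invariance

For comparison, we recall what is possible without invariance. Suppose that $f(y)\le f(x)+\langle y-x,\nabla f(x)\rangle+\frac L2\|y-x\|^2$ on $\mathcal D$, and that a prox-function is $1$-strongly convex for this norm and has range $R$ on $\mathcal D$. Then the method of Nesterov (2005) has error at most

$$4LR/k^2\tag{4}$$

after $k$ gradients. For the norm with unit ball $\frac12(\mathcal D-\mathcal D)$, one may take $L=C_f$ (Appendix F). Table 1 compares (4) with our results. For the standard prox-functions, see Nesterov & Nemirovski (2013).

| Domain | Range | Best invariant method | Without invariance |
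|---|---|---|---|
| $\ell_1$-ball in $\mathbb R^d$; trace-norm ball in $\mathbb R^{d\times d}$ | $3(k+1)\le d$ | $\Theta(C_f/k)$ | $O(C_f\ln d/k^2)$ |
| Simplex $\Delta_d$; $d\times d$ PSD matrices of unit trace | $6(k+1)\le d$ | $\Theta(C_f/k)$ | $O(C_f\ln d/k^2)$ |
| Any $d$-dimensional polytope with $N$ vertices | $k^9\lesssim d/(\ln^2N\ln\ln N)$ | $\Theta(C_f/k)$ | $O(C_f\ln N/k^2)$ |
| Nearly round body of Theorem 7 | dimension $4k+5$ | $\Theta(C_f/k)$ | $O(C_f/k^2)$ |
| $\ell_p$-ball, fixed $1<p\le2$ | all $k$ | $O(C_f/k^2)$ | $O(C_f/k^2)$ |

*Table 1. Worst-case error after $k$ gradient evaluations.*

### 4.1. Sparse Vectors and Low-Rank Matrices

We write $B_p^n$ for the unit $\ell_p$-ball in $\mathbb R^n$.

**Theorem 4 (No Invariant Acceleration).** *Let $k\ge1$, $n=3(k+1)$ and $\varepsilon=1/(4n^2)$. If there is an affine map $\Phi$ with*

$$(1-\varepsilon)B_1^n\subseteq\Phi(\mathcal D)\subseteq B_1^n,\tag{5}$$

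*then $\mathcal D$ is $(k,\frac1{72})$-hard.*

The proof is in Appendix D. The first two rows of Table 1 follow, because those domains map exactly onto $B_1^n$. For the $\ell_1$-ball, drop coordinates. For the simplex, use $z_i=x_{2i-1}-x_{2i}$. For the two matrix domains, first take the diagonal. The Birkhoff polytope is covered as well, since its first row ranges over a simplex.

**Non-Smooth Objectives.** With a subgradient oracle, the same construction gives a $1$-Lipschitz function for the $\ell_1$-norm on which the error stays at least $5/12$ (Appendix D). Reaching error $1/3$ on the $\ell_1$-ball thus takes $\Omega(d)$ calls for an invariant method, while mirror descent needs $O(\ln d)$.

### 4.2. Arbitrary Polytopes

A polytope with $N$ vertices is an image of $\Delta_N$. Applying (4) there, with the entropy as prox-function, gives error $4C_f\ln N/k^2$. This procedure is invariant under invertible affine maps, since these preserve the vertex set. With surjective invariance, the gain is lost whatever the shape of the polytope.

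**Theorem 5 (All Polytopes with Few Vertices).** *There is an absolute constant $C$ such that every polytope of dimension $d$ with $N\ge3$ vertices is $(k,\frac1{72})$-hard for all $k\ge1$ with*

$$C\,k^9\,(\ln N)^2\ln\ln N\le d.$$

For example, if $N$ is polynomial in $d$ and $k\approx d^{1/10}$, the two rates are $\Theta(C_f/k)$ and $O(C_f\ln k/k^2)$. Theorem 5 follows by inserting the values of $n$ and $\varepsilon$ from Theorem 4 into the next statement.

**Proposition 6.** *There is an absolute constant $C_0$ such that, for $n\ge1$ and $0<\varepsilon<1$, every polytope with $N\ge3$ vertices and dimension $d\ge C_0(n/\varepsilon)^3(\ln N)^2\ln\ln N$ has an affine image satisfying (5).*

For symmetric polytopes and fixed $\varepsilon$, this is known by duality, with a better dependence on $n$ (Schechtman & Tomczak-Jaegermann, 2018). We need the non-symmetric case and a polynomial dependence on $\varepsilon$, so Appendix E contains a proof. We have not optimized the exponent $9$, and our argument says nothing when $\ln N\ge\sqrt d$.

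### 4.3. Round and Nearly Round Domains

**Round Balls.** On some domains, invariance is compatible with acceleration. Over a norm ball, $\langle\theta,x\rangle+\frac\beta2\|x\|^2$ is minimized by $\min\{1,\|\theta\|_*/\beta\}\,s$, where $s$ is the linear minimizer for $\theta$. Abernethy et al. (2018) used this fact to accelerate with linear subproblems.

On an $\ell_p$-ball with $1<p\le2$, all ingredients of this formula are invariant. The number $\|\theta\|_*$ is half the width of $\mathcal D$ in direction $\theta$. The origin is the midpoint of the minimizer and the maximizer of $\ell_0$, unless $\ell_0$ is constant and $x^{(0)}$ is already optimal. Accelerated dual averaging (Tseng, 2008) uses only such prox-points and convex combinations. Given a bound on $C_f$, it is therefore an invariant method, with error $O(C_f/((p-1)k^2))$ on the ball and on all its lifts for objectives $f\circ M$.

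**Nearly Round Bodies.** The bound (4) changes by only a constant factor when a ball is replaced by a comparable body. The invariant rate has no such stability.

**Theorem 7 (A Hard Body Close to the Ball).** *Let $k\ge1$, $n=4(k+1)$ and*

$$\mathcal D:=\operatorname{conv}\big(\pm(\{1\}\times\Delta_n)\ \cup\ \tfrac12B_2^{n+1}\big).$$

*Then $\frac12B_2^{n+1}\subseteq\mathcal D\subseteq\sqrt2B_2^{n+1}$, and Nesterov's method has error at most $16C_f/k^2$ on $\mathcal D$. Yet $\mathcal D$ is $(k,\frac1{128})$-hard.*

The proof is in Appendix D.

## References

Abernethy, J, Lai, K A, Levy, K Y, and Wang, J-K. Faster Rates for Convex-Concave Games. *COLT*, 2018.

Bourgain, J. Subspaces of $\ell^\infty_N$, arithmetical diameter and Sidon sets. *Probability in Banach Spaces V*, 1985.

d'Aspremont, A, Guzmán, C, and Jaggi, M. Optimal Affine-Invariant Smooth Minimization Algorithms. *SIAM J. Optimization*, 2018.

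Frank, M and Wolfe, P. An algorithm for quadratic programming. *Naval Res. Logis. Quart.*, 1956.

Guzmán, C and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

He, D, Mo, L, and Wang, A L. Performance Estimation for Horizon-Independent and Non-Euclidean Algorithm Design. arXiv:2612.33445, 2026.

Jaggi, M. Revisiting Frank-Wolfe: Projection-Free Sparse Convex Optimization. *ICML*, 2013.

John, F. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

Lacoste-Julien, S and Jaggi, M. An Affine Invariant Linear Convergence Analysis for Frank-Wolfe Algorithms. arXiv:1312.7864, 2013.

Lan, G. The complexity of large-scale convex programming under a linear optimization oracle. *arXiv*, 2013.

Lan, G and Zhou, Y. Conditional gradient sliding for convex optimization. *SIAM J. Optimization*, 2016.

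McLachlan, R I, Modin, K, Munthe-Kaas, H, and Verdier, O. B-series methods are exactly the affine equivariant methods. *Numerische Mathematik*, 2016.

Nemirovski, A and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. Smooth minimization of non-smooth functions. *Math. Programming*, 2005.

Nesterov, Y and Nemirovski, A. On first-order algorithms for $\ell_1$/nuclear norm minimization. *Acta Numerica*, 2013.

Peña, J. Affine invariant convergence rates of the conditional gradient method. *SIAM J. Optimization*, 2023.

Schechtman, G and Tomczak-Jaegermann, N. Polylog dimensional subspaces of $\ell_\infty^N$. arXiv:1812.03678, 2018.

Taylor, A, Hendrickx, J, and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Programming*, 2017.

Tseng, P. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

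Woodworth, B and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

## A. Invariant Methods Are Projection-Free

Both structural theorems rest on the following lemma. It imitates a morphism that need not be surjective by a family of surjective ones. Fix any norm on the space containing $\mathcal D$.

**Lemma 8.** *Let $T:\sigma'\to\sigma$ be a morphism between states with the same shadow, and let $m\ge1$. There is a state $\hat\sigma$ with re-parameterizations $\pi:\hat\sigma\to\sigma'$ and $M_1,\dots,M_m:\hat\sigma\to\sigma$ such that*

$$\sum_{j=1}^m\|M_j\hat x-T\pi\hat x\|\le\operatorname{diam}\mathcal D\qquad\text{for all }\hat x\in\hat{\mathcal D}.\tag{6}$$

*If $\sigma$ and $\sigma'$ are tie-free, then so is $\hat\sigma$.*

*Proof.* Let $W:=\{(y,x)\in\mathcal D'\times\mathcal D:P'y=Px\}$. For $(y,x)\in W$ and $j\in[m]$, form the *generator* $(y,w_1,\dots,w_m)$ with $w_j=x-Ty$ and $w_i=0$ for $i\ne j$. Let $\hat{\mathcal D}$ be the convex hull of the compact set of all generators, and put

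$$\pi(y,w):=y,\qquad M_j(y,w):=Ty+w_j.$$

Since $(y,Ty)\in W$, the domain $\hat{\mathcal D}$ contains $\mathcal D'\times\{0\}$. Equip it with the iterates $(x'^{(i)},0)$ and the linearizations $\ell_i'\circ\pi$. Then $\pi$ is a re-parameterization.

The map $M_j$ sends a generator to $x$ or to $Ty$. Both points lie in $\mathcal D$ and have image $P'y$ under $P$. Hence $M_j$ maps into $\mathcal D$ and satisfies $PM_j=P'\pi$. It also preserves the iterates. It is onto, because the shadows agree and so every $x\in\mathcal D$ occurs in a pair of $W$.

The left side of (6) equals $\sum_j\|w_j\|$. This function is convex and at most $\operatorname{diam}\mathcal D$ on generators, which proves (6).

Finally, a point of $\hat{\mathcal D}$ over $e\in\operatorname{ext}K$ is a convex combination of generators over $e$. If both states are tie-free, such a generator has $y=s'(e)$ and $x=s(e)=Ty$. It therefore equals $(s'(e),0)$. □

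*Proof of Theorem 1.* The compact convex sets $P(S)$ and $P(\mathcal D)$ have the same support function, so they are equal. Let $\sigma'$ be the restriction of $\sigma$ to $S$, and apply Lemma 8 to the inclusion $T$.

Choose $\hat x\in A(\hat\sigma)$. By (2), all points $M_j\hat x$ lie in $A(\sigma)$. By (6), one of them is within $\operatorname{diam}\mathcal D/m$ of $\pi\hat x\in S$. As $m$ is arbitrary, the compact sets $A(\sigma)$ and $S$ intersect. □

## B. The Classification

*Proof of Theorem 2.* **Sufficiency.** A mean commutes with affine maps. It satisfies $\mu(s_\sigma)\in\mathcal D$, since $\varphi(\mu(s_\sigma))=\mu(\varphi\circ s_\sigma)\le\max_{\mathcal D}\varphi$ for every linear $\varphi$. A re-parameterization of tie-free states preserves the shadow and satisfies $M\circ s_{\hat\sigma}=s_\sigma$. Hence $M\mu(s_{\hat\sigma})=\mu(s_\sigma)$.

**Necessity.** Let $A$ be an invariant rule, and fix a shadow. We first claim that

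$$T\,A(\sigma')=A(\sigma)\tag{7}$$

for *every* morphism $T:\sigma'\to\sigma$ between tie-free states with this shadow. Take $\hat x=A(\hat\sigma)$ in Lemma 8. Invariance gives $\pi\hat x=A(\sigma')$ and $M_j\hat x=A(\sigma)$ for all $j$. So (6) reads $m\|A(\sigma)-TA(\sigma')\|\le\operatorname{diam}\mathcal D$, and letting $m\to\infty$ proves (7).

Next we turn functions on $Z$ into states. Define $p:Z\to K$ by $p(e)=e$ and $p(i)=p_i$. Let $z_i\in Z$ be $p_i$ if this point is extreme, and the index $i$ otherwise. For a bounded continuous map $h$ from $Z$ to a finite-dimensional space, define

$$G_h:=\text{closure of }\{(p(z),h(z)):z\in Z\},\qquad\mathcal D_h:=\operatorname{conv}G_h.$$

Let $\sigma_h$ be the state on $\mathcal D_h$ whose iterates are $(p_i,h(z_i))$ and whose linearizations are the first $k+1$ coordinates. Since $K=\operatorname{conv}\operatorname{ext}K$, it has the given shadow.

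The state $\sigma_h$ is tie-free. Indeed, a point over $e\in\operatorname{ext}K$ is a convex combination of points of $G_h$ over $e$. Each of these is a limit of points $(p(z),h(z))$ with $p(z)\to e$. The finitely many non-extreme $p_i$ differ from $e$, so eventually $z\in\operatorname{ext}K$ and $z\to e$. By continuity, the limit is $(e,h(e))$. In particular, $s_{\sigma_h}=(p,h)$.

For real-valued $h$, define $\mu(h)$ as the last coordinate of $A(\sigma_h)$. Then $\inf h\le\mu(h)\le\sup h$.

Now let $\sigma$ be any tie-free state with the given shadow, write $s=s_\sigma$, and let $\varphi$ be a real affine function on its domain. There are morphisms

$$\sigma_s\to\sigma,\ \ (q,x)\mapsto x,\qquad\qquad\sigma_s\to\sigma_{\varphi\circ s},\ \ (q,x)\mapsto(q,\varphi(x)).$$

Applying (7) to both yields

$$\varphi(A(\sigma))=\mu(\varphi\circ s_\sigma).\tag{8}$$

In (8), take $\sigma=\sigma_{(h,h')}$, and let $\varphi$ run through the linear combinations of the last two coordinates. This gives $\mu(ah+bh')=a\mu(h)+b\mu(h')$. So $\mu$ is a mean, and (8) says that $A(\sigma)=\mu(s_\sigma)$. Uniqueness holds because $A(\sigma_h)$ determines $\mu(h)$.

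**Extension.** By the Hahn-Banach theorem, extend each $\mu$ to a mean $\bar\mu$ on all bounded functions on $Z$. For an arbitrary state, let $A(\sigma)$ be the closure of the set of all $\bar\mu(s)$, where $s:Z\to\mathcal D$ satisfies $Ps(e)=e$ and $s(i)=x^{(i)}$. This agrees with the rule on tie-free states. It satisfies (2), because composition with a re-parameterization preserves these conditions on $s$. □

## C. Hiding a Chain in a Lift

*Proof of Lemma 3.* **The lift.** Put $S_{k+1}:=\mathcal D$ and

$$W:=\{(y_0,\dots,y_{k+1})\in S_0\times\dots\times S_{k+1}:\ P_{j-1}y_j=P_{j-1}y_{k+1}\ \text{ for }1\le j\le k\}.$$

This set is compact and convex. By assumption 1, its last component takes every value in $\mathcal D$.

Let $m:=\lceil10(k+1)/\delta\rceil$, and let $\Omega:=[m]^{k+1}$ be the set of words of length $k+1$. We take the convex hull of affinely independent copies of $W$, one for each word:

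$$\hat{\mathcal D}:=\big\{(\lambda_\alpha,\lambda_\alpha y^\alpha)_{\alpha\in\Omega}:\ \lambda\ge0,\ \textstyle\sum_\alpha\lambda_\alpha=1,\ y^\alpha\in W\big\}.$$

Write $j(\alpha,\omega)\in\{0,\dots,k+1\}$ for the length of the longest common prefix of two words. For $\omega\in\Omega$, define the linear map

$$M_\omega\hat x:=\sum_\alpha\lambda_\alpha\,y^\alpha_{j(\alpha,\omega)}.$$

It maps $\hat{\mathcal D}$ into $\mathcal D$, and it maps the copy $\alpha=\omega$ onto $\mathcal D$.

For $t<k$, the function $P_tM_\omega$ on $\hat{\mathcal D}$ depends only on the first $t+1$ letters of $\omega$. Indeed, these letters determine $\min\{j(\alpha,\omega),t+1\}$, and for $j\ge t+1$ the definition of $W$ gives $P_ty_j^\alpha=P_ty^\alpha_{k+1}$.

**A simulated run.** Draw $\omega$ uniformly, independently of the algorithm's random seed. For $t=0,\dots,k-1$, answer the query $\hat x^{(t)}$ with the linearization of $F_t\circ P_t\circ M_\omega$. Then each $\hat x^{(t)}$ with $t\le k$ is determined by the seed and the first $t$ letters of $\omega$.

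Let $w_t$ be the total weight $\lambda_\alpha$ that $\hat x^{(t)}$ puts on words with $j(\alpha,\omega)\ge t+1$. Given the seed and the first $t$ letters, the $m$ choices of the next letter select disjoint sets of words. Hence $\mathbb E\,w_t\le1/m$. By Markov's inequality and a union bound, the event that $w_t\le\delta$ for all $t\le k$ has probability at least $1-\frac{k+1}{m\delta}\ge\frac9{10}$.

On this event,

$$M_\omega\hat x^{(t)}\in(1-w_t)S_t+w_t\mathcal D\subseteq S_t^\delta\qquad\text{for all }t\le k.$$

By assumption 2, every simulated answer is then the true linearization of $f\circ M_\omega$. So the true run coincides with the simulated one, and $M_\omega\hat x^{(k)}\in S_k^\delta$. By averaging, some fixed $\omega$ attains probability at least $9/10$. □

## D. The Hard Objectives

*Proof of Theorem 4.* Write $z=\Phi(x)$, put $a_i:=1-\frac{i-1}{2n}$, and define

$$f(x):=\sum_{i=1}^n\big(z_i-\tfrac1n\big)_+^2-\tfrac1n\langle a,z\rangle.$$

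As a function of $z$, this has a $2$-Lipschitz gradient in the Euclidean norm, and $B_1^n$ has Euclidean diameter $2$. Since $f$ is not affine on $\mathcal D$, we get $0<C_f\le8$.

Let $R_t(z):=\sum_{i>t}|z_i|$. We apply Lemma 3 with

$$S_t:=\{x\in\mathcal D:R_t(z)\le\tfrac1{2n}\},\qquad P_tx:=(\langle a,z\rangle,z_1,\dots,z_t),\qquad\delta:=\tfrac1{2n}.$$

The set $S_0$ is non-empty because $0\in\Phi(\mathcal D)$. On $S_t^\delta$ we have $R_t\le1/n$. There the squared terms with $i>t$ vanish together with their derivatives, which is assumption 2.

For assumption 1, we compare support functions. A linear function of $P_tx$ has the form $\langle\theta,z\rangle$ with $\theta_i=\kappa a_i$ for all $i>t$. If $\theta\ne0$, normalize so that $\|\theta\|_\infty=1$. Then $|\kappa|a_{t+1}\le1$, and hence

$$|\theta_i|\le a_i/a_{t+1}\le1-\tfrac1{2n}\qquad\text{for }i\ge t+2.$$

By (5), any maximizer over $\mathcal D$ satisfies

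$$1-\varepsilon\le\langle\theta,z\rangle\le1-\tfrac1{2n}R_{t+1}(z).$$

Thus $R_{t+1}(z)\le2n\varepsilon=\frac1{2n}$, and the maximizer lies in $S_{t+1}$. This proves assumption 1.

It remains to bound the error on $S_k^\delta$. For every real $u$ and every $a_i\in[0,1]$,

$$(u-\tfrac1n)_+^2-\tfrac{a_iu}n\ge-\tfrac5{4n^2}.$$

The coordinates $i>k$ together contribute at least $-R_k/n\ge-1/n^2$. So $f\ge-\frac{5k+4}{4n^2}$ on $S_k^\delta$.

On the other hand, $z=\frac{1-\varepsilon}n(1,\dots,1)$ is feasible and $\sum_ia_i=\frac{3n+1}4$. Therefore $f^*\le-\frac{(1-\varepsilon)(3n+1)}{4n^2}\le-\frac{3n}{4n^2}$. The error on $S_k^\delta$ is at least

$$\frac{3n-5k-4}{4n^2}=\frac{4k+5}{36(k+1)^2}\ge\frac1{9(k+1)}\ge\frac{C_f}{72(k+1)}.\qquad\square$$

**The Non-Smooth Variant.** Take instead $f=\sum_i(z_i-\frac1n)_+-\langle a,z\rangle$, with the oracle choosing slope $0$ at the kink of each $(\cdot)_+$. Use the same convention for the truncated functions $F_t$. The proof of Lemma 3 then applies unchanged to the same chain. We have $f\ge-\frac{k+1}n=-\frac13$ on $S_k^\delta$, while $f^*\le-\frac34$. The error is thus at least $5/12$.

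*Proof of Theorem 7.* The two inclusions are immediate. Since $\mathcal D$ is symmetric, Appendix F gives $L=C_f$ for its gauge, and so $L\le4C_f$ for the Euclidean norm. The prox-function $\frac12\|x\|_2^2$ has range $1$ on $\mathcal D$, and (4) gives $16C_f/k^2$.

For hardness, write points as $(u,z)\in\mathbb R\times\mathbb R^n$ and let

$$f(u,z):=\sum_i\big(z_i-\tfrac1n\big)_+^2+(1-u).$$

Then $f^*=0$. Also $0<C_f\le8$, since $\|z\|_2\le1$ on $\mathcal D$. Take

$$S_t:=\mathcal D\cap\{z_i=0\text{ for }i>t+1\},\qquad P_t:=(u,z_1,\dots,z_{t+1}),\qquad\delta:=\tfrac1{2n}.$$

Assumption 2 of Lemma 3 holds because $z_i\le\delta$ on $S_t^\delta$ for $i>t+1$. For assumption 1, the points $\pm(1,e_i)$ with $i>t+1$ have the same image under $P_t$ as $\pm(1,e_{t+2})\in S_{t+1}$. A point of the ball has the same image as its coordinate truncation.

On $\mathcal D$ we have

$$\textstyle\sum_iz_i\ge1-(2+\sqrt n)(1-u),$$

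as one checks on the two simplices and on the ball. Now let $(u,z)\in S_k^\delta$. If $(2+\sqrt n)(1-u)\ge\frac14$, then $f\ge\frac1{4n}=\frac1{16(k+1)}$, since $2+\sqrt n\le n$.

Otherwise $\sum_iz_i\ge\frac34$, while $\sum_{i>k+1}z_i\le\delta\sqrt n\le\frac14$. Hence $\sum_{i\le k+1}(z_i-\frac1n)\ge\frac14$, and Cauchy-Schwarz again gives $f\ge\frac1{16(k+1)}$. In both cases the error is at least $\frac{C_f}{128(k+1)}$. □

## E. Polytopes with Few Vertices

*Proof of Proposition 6.* Set

$$\eta:=\tfrac\varepsilon4,\quad r:=\lceil2\ln N\rceil,\quad\tau:=\tfrac\eta{4nr},\quad H:=\big\lceil\tfrac{\ln(2r)}\eta\big\rceil,\quad J:=2nH,\quad q:=(J+1)r.$$

For large enough $C_0$, the hypothesis gives $d\ge4(J+1)/\tau^2$.

**Sampling functionals.** Choose coordinates in which the minimum-volume ellipsoid containing $\mathcal D$ is $B_2^d$. By John's theorem (John, 1948), there is a random unit vector $u\in\mathcal D$ with $\mathbb E\,uu^T=I/d$. Such a vector is necessarily a vertex. Draw independent copies $u_1,\dots,u_q$.

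For a vertex $v$, let $X_v$ count the indices $i$ with $|\langle u_i,v\rangle|>\tau$. Each index is counted with probability at most $1/(d\tau^2)$. So

$$\mathbb E\,e^{X_v}\le\exp\!\big(2q/(d\tau^2)\big)\le e^{r/2},\qquad\Pr[X_v\ge r+1]\le e^{-r/2-1}<1/N.$$

Fix an outcome with $X_v\le r$ for all vertices $v$.

**Greedy blocks.** For non-empty $I\subseteq[q]$, define

$$b(I):=\max_{v\text{ vertex}}\ \sum_{i\in I}\big(|\langle u_i,v\rangle|-\tau\big)_+.$$

Then $\frac12\le b(I)\le r$, where the lower bound comes from taking $v=u_i$.

Start with $I_0=[q]$. For $j=0,\dots,J$, let $v_j$ attain $b_j:=b(I_j)$, and put

$$E_j:=\{i\in I_j:|\langle u_i,v_j\rangle|>\tau\},\qquad I_{j+1}:=I_j\setminus E_j.$$

Since $|E_j|\le r$, the sets $I_0,\dots,I_J$ are non-empty. The numbers $b_j$ are non-increasing, and $b_J/b_0\ge\frac1{2r}$. Hence some $j_0\in\{0,2n,\dots,J-2n\}$ satisfies

$$b_{j_0+2n}\ge(2r)^{-1/H}b_{j_0}\ge(1-\eta)b_{j_0}.$$

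For $j_0\le j<j_0+2n$, define

$$\psi_j(x):=\frac1{(1+\eta)b_{j_0}}\sum_{i\in E_j}\operatorname{sign}(\langle u_i,v_j\rangle)\,\langle u_i,x\rangle.$$

These $2n$ blocks are disjoint subsets of $I_{j_0}$, with at most $2nr$ elements in total. Moreover $2nr\tau=\eta/2\le\eta b_{j_0}$. Therefore $\sum_j|\psi_j|\le1$ at each vertex, and by convexity on all of $\mathcal D$. Also

$$\psi_j(v_j)\ge\frac{b_j}{(1+\eta)b_{j_0}}\ge1-2\eta.$$

**The image.** Renumber these functionals and vertices by $1,\dots,2n$, and let $\Phi(x)_i:=\psi_{2i-1}(x)-\psi_{2i}(x)$. Then $\Phi(\mathcal D)\subseteq B_1^n$.

Given $\theta$ with $\|\theta\|_\infty=1$, pick $i$ with $|\theta_i|=1$. Take $j=2i-1$ if $\theta_i=1$, and $j=2i$ otherwise. At $v_j$, the functionals other than $\psi_j$ have total absolute value at most $2\eta$. Thus

$$\langle\theta,\Phi(v_j)\rangle\ge1-4\eta=1-\varepsilon.$$

Comparing support functions gives $(1-\varepsilon)B_1^n\subseteq\Phi(\mathcal D)$. □

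## F. From Curvature to Smoothness in a Norm

**Lemma 9.** *Let $\|\cdot\|$ be the norm with unit ball $\frac12(\mathcal D-\mathcal D)$. Then, for all $x,y\in\mathcal D$,*

$$f(y)\le f(x)+\langle y-x,\nabla f(x)\rangle+\tfrac{C_f}2\|y-x\|^2.$$

*Proof.* We may assume that $\mathcal D$ is full-dimensional. Suppose first that $f$ is twice continuously differentiable, and let $|h|_x:=(h^T\nabla^2f(x)h)^{1/2}$. Letting $\gamma\to0$ in the definition of $C_f$ gives $|s-x|_x\le\sqrt{C_f}$ for all $s,x\in\mathcal D$. By the triangle inequality, $|\frac12(s-s')|_x\le\sqrt{C_f}$ for all $s,s'\in\mathcal D$. So $|h|_x^2\le C_f\|h\|^2$, and integrating along the segment from $x$ to $y$ gives the claim.

For general $f$, let $\xi$ have a smooth density supported in $\mathcal D$, and put $f_\rho(x):=\mathbb E f((1-\rho)x+\rho\xi)$. This function is smooth and convex. Its curvature is at most $C_f$, because each map $x\mapsto(1-\rho)x+\rho\xi$ sends $\mathcal D$ into itself. As $\rho\to0$, its values and gradients converge to those of $f$. □
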